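# On Affine Invariance and Acceleration: The Optimal Rate for Every Atom Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching pursuit is affine invariant and converges as $O(1/T)$. Its accelerated variant reaches $O(1/T^2)$ by using the inner product in which the objective is smooth. We determine how fast a first-order method can be without that inner product. To every atom set we attach a martingale quantity $W$, which lies between $(1+\sqrt T)^2$ and $(1+2T)^2$. In the large-scale limit, the optimal error on least squares after $T$ gradients is exactly $LR^2/(2W)$, for deterministic and randomized methods alike. Up to absolute constants, the same quantity governs all convex objectives that are smooth in some inner product, as well as ill-conditioned linear rates. As a consequence, these objectives can be fully accelerated in all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, although general smooth functions cannot be when $p>2$. For the atoms of coordinate descent, dimension-free acceleration is impossible even on least squares.

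## 1 Introduction

We consider the problem
$$\min_{x\in\operatorname{lin}(\mathcal A)} f(x),$$
where $f$ is convex and $\mathcal A$ is a compact symmetric set of *atoms*. Typical atoms are signed coordinate vectors, sign vectors, rank-one matrices and orthogonal matrices. The typical objective is least squares.

Locatello et al. (2018) proved affine invariant sublinear and linear rates for matching pursuit (MP) on this problem. They also gave an accelerated rate, which depends on a Euclidean structure, and they left affine invariant acceleration open.

There is a real obstacle. Every inner product becomes the standard one after a change of variables. An invariant method therefore behaves as if the inner product in which $f$ is smooth were unknown. We compute how many gradient evaluations this costs. Our contributions are:

- We determine the minimax error on least squares **exactly**, for every atom set and every number of steps, in the limit of many blocks of atoms.
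- We show that least squares is the hardest case, up to an absolute constant, among convex objectives that are smooth in some inner product. We also find the optimal linear rate for large condition numbers.
- We prove that full acceleration is possible whenever martingale differences are unconditional in the atomic norm (the UMD property). For $\ell_p$ we give an explicit algorithm.
- We find the worst geometry. It is that of coordinate descent, where the best dimension-free error is exactly $LR^2/(2(1+\sqrt T)^2)$.

We count gradient evaluations only. The lower bounds apply to every variant of MP. The optimal methods may use many atoms per iteration, and only Algorithm 1 is claimed to be computationally cheap.

**Related Work:** For the Euclidean norm, Nemirovski (1992) found the exact error $LR^2/(2(2T+1)^2)$ on quadratics. Drori (2017) and Drori & Taylor (2022) obtained exact Euclidean results for non-quadratic classes.

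For general norms, the closest work is d'Aspremont et al. (2018), whose affine invariant methods use the best prox function of the norm. Such functions are governed by martingale cotype (Pisier, 1975; Srebro et al., 2011). On $\ell_p$ balls with $p>2$ they give $T^{-1-2/p}$, which is optimal for general smooth functions (Guzmán & Nemirovski, 2015). Loginov et al. (2026) study mismatched geometries in which the smoothness norm is known. For sign vectors, acceleration up to logarithms already follows from accelerated diagonal AdaGrad (Ene et al., 2021) and the little Grothendieck inequality.

Our proofs borrow several ideas:

- Turning Lagrange multipliers into a method comes from performance estimation (Drori & Taylor, 2020).
- Turning martingale inequalities into strategies is Burkholder's method, which Foster et al. (2017, 2018) brought to online learning together with the UMD property.
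- Our hard instances adapt the tridiagonal quadratic of Nesterov (2004), and we hide them behind a Gaussian matrix as in Simchowitz et al. (2018).

**Notation:** We identify $\operatorname{lin}(\mathcal A)$ with $\mathbb R^n$ and start at the origin. The atomic norm $\|\cdot\|$ has unit ball $\operatorname{conv}(\mathcal A)$ and dual norm $\|g\|_*=\max_{z\in\mathcal A}\langle g,z\rangle$. The Euclidean norm is $|\cdot|$. A minimizer is $x^\star$, and $f^\star=f(x^\star)$. All martingales live on finite probability spaces, with $\mathcal F_0$ trivial. Throughout, $T\ge1$ and $m=T+1$.

## 2 Revisiting Affine Invariant Rates

We call a method *affine invariant* if its iterates commute with every invertible linear change of variables applied to both $f$ and $\mathcal A$. Translations are handled by the choice of origin.

Let $L_{\mathcal A}$ be the smoothness constant of $f$ in the atomic norm. If $f$ is $L$-smooth in a Hilbert norm, then $L_{\mathcal A}\le L\operatorname{radius}(\mathcal A)^2$ (Locatello et al., 2018). We optimize the right side over the Hilbert norm.

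**Definition 1.** $\Lambda_{\mathcal A}(f)$ is the minimum of $\max_{z\in\mathcal A}z^\top Hz$ over all $H\succeq0$ such that
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(y-x)^\top H(y-x)\quad\text{for all }x,y. \tag{1}$$

If one Hessian of $f$ dominates all the others, then $\Lambda_{\mathcal A}=L_{\mathcal A}$. This is the case for least squares and logistic regression. An invariant guarantee in terms of $L\operatorname{radius}(\mathcal A)^2$ is automatically a guarantee in terms of $\Lambda_{\mathcal A}$, by the change of variables $H^{1/2}$ and approximation of singular $H$.

**The oracle model.** A $T$-step method knows $\mathcal A$. It chooses $x_1,\dots,x_T$ adaptively, sees $f$ and $\nabla f$ at these points, and outputs $x_{T+1}$. Its rules are measurable and may be randomized.

Let $\mathcal E^{\rm conv}_T(\mathcal A)$ be the minimax value of $\mathbb E f(x_{T+1})-f^\star$ over convex $f$ with $\Lambda_{\mathcal A}(f)\le1$ and $\|x^\star\|\le1$. Let $\mathcal E^{\rm quad}_T(\mathcal A)$ be the same value over quadratics. General bounds $\Lambda$ and $R$ multiply both by $\Lambda R^2$.

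**The large-scale limit.** Conjugate gradients solves a quadratic in $O(n)$ steps, so lower bounds need the dimension to grow. We let it grow by repeating the atom set in $N$ blocks:
$$\mathcal A^{(N)}=\Big\{(s_1z_1,\dots,s_Nz_N):z_j\in\mathcal A,\ \textstyle\sum_js_j^2=1\Big\}.$$
Its atomic norm is $(\sum_j\|x_j\|^2)^{1/2}$. For Euclidean atoms this is the usual high-dimensional limit.

### 2.1 The Resistance of an Atom Set

**Definition 2.** A *chain* of length $m$ consists of martingale differences $Y_1,\dots,Y_m$ in $\mathbb R^n$, a random vector $\xi$, and numbers $r_1,\dots,r_m>0$. With $Y_0=0$, they must satisfy
$$\mathbb E\|\xi\|^2\le1,\qquad \mathbb E\langle Y_t,\xi\rangle=1\quad(1\le t\le m),$$
$$\mathbb E\Big\|\sum_tc_t(Y_t-Y_{t-1})\Big\|_*^2\le\sum_tr_tc_t^2\quad\text{for all }c\in\mathbb R^m. \tag{2}$$
The *resistance* of the chain is $\sum_t r_t$. Let $W_m(\mathcal A)$ be the infimum of the resistance over all chains of length $m$.

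This quantity is affine invariant, and its definition involves neither objectives nor algorithms.

### 2.2 Optimal Sublinear Rate

**Theorem 3.** *Fix any atom set $\mathcal A$ and any $T\ge1$, and write $W=W_{T+1}(\mathcal A)$.*

1. *For every $\delta>0$, a deterministic affine invariant method achieves, on all convex quadratics with a minimizer and with $L_{\mathcal A}\le L$,*
$$f(x_{T+1})-f^\star\le(1+\delta)\frac{L\|x^\star\|^2}{2W}.$$
2. *A deterministic affine invariant method achieves, on all convex $f$ with a minimizer and with $\Lambda_{\mathcal A}(f)\le\Lambda$,*
$$f(x_{T+1})-f^\star\le1009\,\frac{\Lambda\|x^\star\|^2}{W}.$$
3. *We have $W_{T+1}(\mathcal A^{(N)})=W$ for every $N$, and*
$$\lim_{N\to\infty}\mathcal E_T^{\rm quad}(\mathcal A^{(N)})=\frac1{2W}.$$

**Discussion.** A method that is told $H$ can run Nesterov's algorithm in that inner product, and obtains $O(\Lambda R^2/T^2)$ for every atom set. The ratio $T^2/W$ is the factor by which an invariant method falls short of this guarantee. Randomization does not reduce it. The methods in parts 1 and 2 need no bound on $\|x^\star\|$. All proofs are in the appendix.

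### 2.3 Strong Convexity and Optimal Linear Rates

Suppose that $f$ is also $\mu$-strongly convex in the atomic norm. Put $\kappa=\Lambda/\mu$, and let $\tau(\kappa)$ be the least $m\ge2$ with $W_m(\mathcal A)\ge\kappa$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For $\varepsilon\le1/4$, an affine invariant method reduces $f-f^\star$ by the factor $\varepsilon$ with $C\tau(\kappa)\log(1/\varepsilon)$ gradients.*

*Conversely, let $\kappa\ge Cn^2$ and let $N$ be large. Any method that does this with probability $1/2$ on all quadratics over $\mathcal A^{(N)}$ of condition number at most $\kappa$ needs $C^{-1}\tau(\kappa)\log(1/\varepsilon)$ gradients.*

## 3 Accelerating over Specific Atom Sets

### 3.1 From Chains to Rates

The UMD constant $\beta(\mathcal A)$ is the least number such that
$$\mathbb E\Big\|\sum_t\pm Y_t\Big\|_*^2\le\beta^2\,\mathbb E\Big\|\sum_tY_t\Big\|_*^2$$
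for all martingale differences and all fixed choices of signs.

**Theorem 5.** *Write $W=W_{T+1}(\mathcal A)$.*

(a) *For every atom set, $(1+\sqrt T)^2\le W\le(1+2T)^2$.*

(b) *For every atom set, $W\ge(1+2T)^2/\beta(\mathcal A)^2$.*

(c) *For $\mathcal A=\{\pm1\}^n$, we have $W\ge(1+T)^2/81$.*

(d) *For $\mathcal A=\{\pm e_1,\dots,\pm e_n\}$ with $n\ge2$, we have $W=\Theta(T^2/\min\{T,\log n\})$. For fixed $T$, $W\to(1+\sqrt T)^2$ as $n\to\infty$.*

Euclidean atoms have $\beta=1$, so (a) and (b) recover Nemirovski's formula.

For $\ell_p$ and Schatten-$p$ norms, $\beta=O(p^*)$, where $p^*=\max\{p,p/(p-1)\}$. This is due to Burkholder (1991) and Randrianantoanina (2002) for $p$-th moments, and passing to second moments costs an absolute factor (Hytönen et al., 2016, Section 4.2). The constant does not increase under taking subspaces, quotients or duals. Taking $p^*$ of order $\log k$ covers the spectral and nuclear norms of $k\times k$ matrices, and all polytopes with $k$ facets.

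The resulting errors, in units of $\Lambda R^2$ and up to constants, are:

| Atomic norm | Prox-function bound | Theorems 3 and 5 |
|---|---|---|
| $\ell_p$ or Schatten-$p$, fixed $p>2$ | $T^{-1-2/p}$ | $p^2/T^2$ |
| Spectral, $k\times k$ | $\min\{1/T,\,k/T^2\}$ | $\log^2k/T^2$ |
| $\ell_\infty$ in $\mathbb R^n$ | $\min\{1/T,\,n/T^2\}$ | $1/T^2$ |

Likewise, Theorem 4 gives the linear rate $O(\beta\sqrt\kappa\log(1/\varepsilon))$. For the standard families, the sublinear lower bounds hold without blocks.

**Corollary 6.** *Fix $T$ and let the dimension tend to infinity. For signed coordinate vectors, $\mathcal E^{\rm quad}_T\to1/(2(1+\sqrt T)^2)$. For sign vectors, and for $\ell_p$ and Schatten-$p$ spheres with fixed $1<p<\infty$, both $\mathcal E_T^{\rm quad}$ and $\mathcal E_T^{\rm conv}$ are eventually $\Theta(T^{-2})$.*

**Relation to Coordinate Descent.** The accelerated methods of Locatello et al. (2018) and Lu et al. (2018) have dimension-dependent constants. Corollary 6 shows that some such dependence is unavoidable, even with full gradients and a quadratic objective. In the block setting, the exact price is $\min\{T,\log n\}$. The cube is therefore easier than the cross-polytope for our objectives, which reverses the order suggested by prox functions.

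### 3.2 An Explicit Algorithm

Let the atomic norm be $\ell_p$ with $p>2$, and put $q=p/(p-1)$. Burkholder's function is
$$\Psi(a,b)=q^{2-q}\big(|a|-(p-1)|b|\big)\big(|a|+|b|\big)^{q-1}.$$
It satisfies $\Psi(a,b)\ge|a|^q-(p-1)^q|b|^q$, and $s\mapsto\Psi(a+s,b-s)$ is concave (Burkholder, 1991). Let $\theta(a,b)$ be the right derivative of this map at $s=0$.

> **Algorithm 1** Accelerated least squares in $\ell_p$
>
> 1. **init** $P_0=Q_0=0$ and $\eta=\frac Rq\big(\tfrac12(p-1)^2LR\big)^{1-q}$
> 2. **for** $t=1,2,\dots$
> 3. $\quad v_t:=-\eta\,\theta(P_{t-1},Q_{t-1})$, coordinate by coordinate
> 4. $\quad x_t:=\big(v_t+2\sum_{s<t}v_s\big)/(2t-1)$
> 5. $\quad P_t:=(2t-1)\nabla f(x_t)+P_{t-1}$
> 6. $\quad Q_t:=(2t-1)\nabla f(x_t)-Q_{t-1}$
> 7. **end for**

**Theorem 7.** *Let $f$ be a convex quadratic that is $L$-smooth in $\ell_p$, with $\|x^\star\|_p\le R$. Then, for every $T$, Algorithm 1 satisfies*
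$$f(x_{T+1})-f^\star\le\frac{(p-1)^2LR^2}{2(2T+1)^2}.$$

Each iteration costs one gradient and $O(n)$ further operations.

## 4 Conclusions

The resistance of the atom set determines how far an affine invariant method can be accelerated on objectives that are smooth in an inner product. On least squares it gives the exact minimax error. Unconditionality of martingale differences is enough for full acceleration, even when no good prox function exists. We leave open an efficient implementation for the spectral norm, and the optimal linear rate when $\kappa<Cn^2$.

# Appendix

## A Chains

### A.1 Elementary Properties

For a random vector $x$, put $y_t(x)=\mathbb E\langle Y_t,x\rangle$. Taking $c_t=(y_t-y_{t-1})/r_t$ in (2) and applying Cauchy–Schwarz gives
$$\sum_t\frac{(y_t(x)-y_{t-1}(x))^2}{r_t}\le\mathbb E\|x\|^2. \tag{3}$$

Let $Z_t=Y_t-Y_{t-1}$. Since $Y_t=Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]$,
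$$\mathbb E\|Y_t\|_*^2\le4r_t. \tag{4}$$

Truncating a chain gives a chain, so $W_m$ is nondecreasing in $m$.

We may multiply $\xi$ and all the $Y_t$ by one independent random sign, included in $\mathcal F_1$. We may also replace $\xi$ by $\mathbb E[\xi\mid\mathcal F_m]$. So we can always assume
$$\xi=\sum_t\Delta_t,\quad\text{where the }\Delta_t\text{ are martingale differences and }\mathbb E\langle Y_t,\Delta_t\rangle=1. \tag{5}$$

A chain for $\mathcal A$, placed in the first block, is a chain for $\mathcal A^{(N)}$. Conversely, given a chain for $\mathcal A^{(N)}$, select a uniformly random block at time 1. Multiply that block of $\xi$ and of each $Y_t$ by $\sqrt N$. This gives a chain for $\mathcal A$ with the same $r_t$. Hence $W_m(\mathcal A^{(N)})=W_m(\mathcal A)$.

### A.2 Regularizing a Chain

A random time change turns bounds on pairs of vectors into the full inequality (2).

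**Lemma 8.** *Let $Y_1,\dots,Y_m$ be martingale differences, with $m\ge2$, and suppose $\mathbb E\|\xi\|^2\le1$ and $\mathbb E\langle Y_t,\xi\rangle\ge1$ for all $t$. Suppose there are Euclidean vectors $u_0=0,u_1,\dots,u_m$ and numbers $0=\rho_0\le\dots\le\rho_m=\rho$ such that*
$$\mathbb E\Big\|\sum_tc_tY_t\Big\|_*^2\le\Big|\sum_tc_tu_t\Big|^2\ \text{ for all }c,\qquad|u_t-u_s|^2\le\rho_t-\rho_s\ \text{ for }0\le s<t\le m.$$
*Then there is a chain of length $m$ with every $r_t=252\rho/m$.*

*Proof.* Extend $Y_t$ and $u_t$ by zero outside $\{1,\dots,m\}$, and extend the filtration constantly in both directions. Set $\rho_t=0$ for $t\le0$ and $\rho_t=2\rho$ for $t>m$. The bound on $|u_t-u_s|^2$ remains valid. So the step function $u(s)=u_{\lceil s\rceil}$ satisfies
$$\int_{\mathbb R}|u(s+h)-u(s)|^2ds\le2\rho h\quad\text{for all }h>0.$$

Let $\hat u$ be its unitary Fourier transform. For $\zeta\ne0$, take $h=\pi/|\zeta|$. Then $|e^{i\omega h}-1|^2\ge2$ whenever $|\zeta|/2\le|\omega|\le|\zeta|$, and Plancherel's theorem gives
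$$\int_{|\zeta|/2\le|\omega|\le|\zeta|}|\hat u(\omega)|^2d\omega\le\frac{\pi\rho}{|\zeta|}. \tag{6}$$

Draw $a$ uniformly from $[-2m,m]$ and $b$ uniformly from $[1,2]$, independently of everything else. Set $t_j=\lceil a+bj\rceil$ and $Y_j'=Y_{t_j}$ for $1\le j\le m$. The sequence $(t_j)$ is strictly increasing and takes finitely many values. Reveal it at time 1, and reveal $\mathcal F_{t_j}$ at time $j$. Then the $Y'_j$ are martingale differences.

Given $b$, the variable $a+bj$ is uniform on an interval of length $3m$ that contains $[0,m]$. Therefore
$$\mathbb E\langle Y_j',\xi\rangle=\alpha:=\frac1{3m}\sum_t\mathbb E\langle Y_t,\xi\rangle\ge\frac13\quad\text{for every }j.$$

Put $\psi(\zeta)=\sum_{j\ge2}c_j(e^{ij\zeta}-e^{i(j-1)\zeta})$. Plancherel's theorem for $\sum_{j\ge2}c_j\mathbf 1_{(j-1,j]}$ gives $\int|\psi(\zeta)|^2\zeta^{-2}d\zeta=2\pi\sum_{j\ge2}c_j^2$. Now bound the average over $a$ by an integral over $\mathbb R$, substitute $\zeta=b\omega$, and use (6):
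$$\begin{aligned}\mathbb E\Big\|\sum_{j\ge2}c_j(Y'_j-Y'_{j-1})\Big\|_*^2&\le\frac1{3m}\int_{\mathbb R}|\hat u(\omega)|^2\int_1^2|\psi(b\omega)|^2\,db\,d\omega\\&\le\frac1{3m}\int_{\mathbb R}|\psi(\zeta)|^2\,\frac2{|\zeta|}\cdot\frac{\pi\rho}{|\zeta|}\,d\zeta\ \le\ \frac{14\rho}m\sum_{j\ge2}c_j^2.\end{aligned}$$

Since $-Y_1'$ is a conditional expectation of $Y_2'-Y_1'$, we also have $\mathbb E\|Y_1'\|_*^2\le14\rho/m$. Thus $Y'$ satisfies (2) with $r_t=28\rho/m$, and $Y'/\alpha$ gives the required chain. ∎

Every chain satisfies the hypotheses of Lemma 8. Take $u_t$ with orthogonal increments of squared length $r_t$, and $\rho_t=\sum_{s\le t}r_s$. Regularizing and then truncating gives
$$W_k\le252\,\frac km\,W_m\qquad(k\le m). \tag{7}$$

## B Sublinear Rates

### B.1 From Martingale Inequalities to Methods

**Lemma 9** (Burkholder's method). *Let $F:(\mathbb R^n)^m\to\mathbb R$ be continuous, with $\mathbb EF(G_1,\dots,G_m)\le0$ for all martingale differences $G$. Then there are maps $v_t=v_t(g_1,\dots,g_{t-1})$ such that*
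$$F(g_1,\dots,g_m)+\sum_t\langle g_t,v_t\rangle\le0\quad\text{for all }g_1,\dots,g_m.$$

*Proof.* Let $U_t(g_{\le t})$ be the supremum of $\mathbb EF(g_{\le t},G_{t+1},\dots,G_m)$ over martingale differences. Then $U_m=F$, $U_0\le0$ and $U_t>-\infty$. Concatenating martingales gives $\mathbb EU_t(g_{<t},G)\le U_{t-1}(g_{<t})$ for every centered, finitely valued $G$. Taking $G=\pm g_t$ shows inductively that $U_t$ is finite.

The function $\phi(h)=\sup\{\mathbb EU_t(g_{<t},G):\mathbb EG=h\}$ is concave. It dominates $U_t(g_{<t},\cdot)$ and satisfies $\phi(0)\le U_{t-1}(g_{<t})$, so it is finite everywhere. Let $-v_t$ be the centroid of its superdifferential at $0$. Then
$$U_t(g_{\le t})\le U_{t-1}(g_{<t})-\langle g_t,v_t\rangle,$$
and we sum over $t$. ∎

The functions $U_t$ and $\phi$ are suprema of continuous functions of the history, so these rules are Borel. Choosing the centroid makes them commute with invertible linear maps.

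From now on normalize $\Lambda=1$. Write $g_t=\nabla f(x_t)$ and $d_{ts}=\langle g_t,x_s-x^\star\rangle$. Bound $f(x-v)$ from below by convexity at $x'$ and from above by (1) at $x$. Optimizing over $v$ gives
$$f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge\tfrac12\big(\nabla f(x)-\nabla f(x')\big)^\top H^+\big(\nabla f(x)-\nabla f(x')\big), \tag{8}$$
where $H^+$ is the pseudo-inverse. The same argument shows that all gradients lie in the range of $H$. On that range, $\|g\|_*^2\le g^\top H^+g$. In particular, $d_{tt}\ge\|g_t\|_*^2$.

Consider a system of expressions
$$I_j=\ell_j(w)+\sum_{s\le t}B^j_{ts}d_{ts}-\Big\|\sum_tc^j_tg_t\Big\|_*^2,\qquad j\in J.$$
Here $J$ is a compact metric space, $w$ is a finite list of auxiliary variables, each $\ell_j$ is linear, $B^j_{tt}\ge0$, and all coefficients are continuous in $j$. Fix a linear form $\epsilon(w)$. We use three terms.

- The system is *valid* for a class if, for every $f$ in the class and all $x_1,\dots,x_m$, some $w$ satisfies $\epsilon(w)=f(x_m)-f^\star$ and $I_j\ge0$ for all $j$.
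- A *model* consists of $w$, martingale differences $G$ and a random vector $\xi$. Its values $\bar I_j$ are obtained by replacing $d_{ts}$ by $e_t=\mathbb E\langle G_t,\xi\rangle$, and the squared norm by $\mathbb E\|\sum_tc^j_tG_t\|_*^2$.
- A model is *strict* if every $\bar I_j>0$.

**Lemma 10.** *Suppose a valid system has a strict model, and every strict model satisfies $\epsilon(w)\le\gamma\,\mathbb E\|\xi\|^2$, where $\gamma>0$. Then for every $\gamma'>\gamma$, a deterministic affine invariant $T$-step method guarantees $f(x_m)-f^\star\le\gamma'\|x^\star\|^2$ on the class.*

*Proof.* The pairs $(\epsilon(w)-\gamma\mathbb E\|\xi\|^2,\ \bar I)$ form a convex cone in $\mathbb R\times C(J)$. Indeed, two models can be mixed by a coin revealed at time 1, and the scaling $(w,G,\xi)\mapsto(s^2w,sG,s\xi)$ multiplies the pair by $s^2$.

This cone misses the open cone of strictly positive pairs. By the Hahn–Banach and Riesz theorems, there are $\lambda\ge0$ and a finite positive measure $\nu$, not both zero, such that every model satisfies
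$$\lambda\big(\epsilon(w)-\gamma\mathbb E\|\xi\|^2\big)+\int\bar I_j\,d\nu\le0.$$
A strict model excludes $\lambda=0$, so take $\lambda=1$. As $w$ is free, $\epsilon+\int\ell_j\,d\nu=0$.

Choose $\delta>0$ with $\gamma'=\gamma+m\delta/4$, and put
$$B=\int B^jd\nu+\delta I,\qquad a_t=\sum_{s\le t}B_{ts},\qquad S(g)=\int\Big\|\sum_tc_t^jg_t\Big\|_*^2d\nu+\delta\sum_t\|g_t\|_*^2.$$
Since $e_t-\mathbb E\|G_t\|_*^2\le\frac14\mathbb E\|\xi\|^2$, we obtain $\sum_ta_te_t-\gamma'\mathbb E\|\xi\|^2\le\mathbb ES(G)$. Maximizing over $\xi$ shows that Lemma 9 applies to
$$F(g)=\frac1{4\gamma'}\Big\|\sum_ta_tg_t\Big\|_*^2-S(g).$$

The method chooses $x_t$ so that $\sum_{s\le t}B_{ts}x_s=v_t(g_{<t})$. This is possible because $B_{tt}>0$, and it uses only $g_1,\dots,g_T$. Validity and $d_{tt}\ge\|g_t\|_*^2$ give
$$\begin{aligned}f(x_m)-f^\star&\le\sum_t\langle g_t,v_t\rangle-\Big\langle\sum_ta_tg_t,x^\star\Big\rangle-S(g)\\&\le\sum_t\langle g_t,v_t\rangle+F(g)+\gamma'\|x^\star\|^2\ \le\ \gamma'\|x^\star\|^2.\end{aligned}$$
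All invertible images of $\mathcal A$ have the same cone, so we use the same $\nu$ for all of them. The method is then affine invariant. ∎

Models exist with any prescribed $e_t$ and arbitrarily small $G_t$. Take independent signs $\sigma_t$, a small vector $g$, and $z$ with $\langle g,z\rangle=1$. Set $G_t=\sigma_tg$ and $\xi=\sum_te_t\sigma_tz$.

### B.2 Proof of Theorem 3, Part 1

Let $H$ be the Hessian. For $s\le t$, we have $d_{ts}=(x_t-x^\star)^\top H(x_s-x^\star)$. So the following system, with a single variable $w=\epsilon(w)$, is valid:
$$\tfrac12d_{mm}-w\ge0,\qquad\sum_{s,t}c_sc_t\,d_{\max(s,t),\min(s,t)}-\Big\|\sum_tc_tg_t\Big\|_*^2\ge0\quad(|c|=1).$$

The matrix $(e_{\max(s,t)})$ is positive definite exactly when $e_1>\dots>e_m>0$. Hence strict models exist, and every strict model has this ordering.

Scale a strict model so that $\mathbb E\|\xi\|^2=1$. Put $Y_t=G_t/e_t$, $r_1=1/e_1$ and $r_t=1/e_t-1/e_{t-1}$ for $t\ge2$. Then
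$$\mathbb E\Big\|\sum_tb_tY_t\Big\|_*^2\le\sum_{s,t}\frac{b_sb_t}{e_{\min(s,t)}}=\sum_kr_k\Big(\sum_{t\ge k}b_t\Big)^2,$$
which is (2). This chain has resistance $1/e_m$, so $w<e_m/2\le1/(2W)$. Apply Lemma 10. ∎

### B.3 Proof of Theorem 3, Part 2

Let $w$ consist of numbers $f_1,\dots,f_m$ and a symmetric matrix $K$, with $\epsilon(w)=f_m$. Consider the system
$$c^\top Kc-\Big\|\sum_tc_tg_t\Big\|_*^2\ge0\quad(|c|=1),\qquad d_{tt}-f_t\ge0,\qquad f_t-\tfrac12K_{tt}\ge0,$$
$$f_s-f_t+d_{tt}-d_{ts}-\tfrac12(K_{ss}-2K_{st}+K_{tt})\ge0\quad(s<t).$$
By (8) it is valid, with $f_t=f(x_t)-f^\star$ and $K_{st}=g_s^\top H^+g_t$. A strict model is given by $K=I$, $f_t=2(m+1-t)$, $e_t=f_t+1$ and small $G$.

Take any strict model, scaled so that $\mathbb E\|\xi\|^2=1$. Then $K$ is the Gram matrix of some vectors $k_t$, and
$$|k_s-k_t|^2\le2(f_s-f_t)\quad(s<t),\qquad|k_t|^2\le2f_t,\qquad e_t\ge f_t>0.$$
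Put $Y_t=G_t/f_t$ and $u_t=k_t/f_t$. For $s<t$, write $D=1/f_t-1/f_s$. Since $u_t-u_s=(k_t-k_s)/f_s+Dk_t$,
$$|u_t-u_s|^2\le\frac{4(f_s-f_t)}{f_s^2}+4f_tD^2=4D.$$
Also $|u_t|^2\le2/f_t$. Lemma 8 applies with $\rho_t=4/f_t$ and gives $W\le1008/f_m$. Apply Lemma 10 with $\gamma=1008/W$. ∎

### B.4 From Chains to Hard Quadratics

Let $Y_t$ and $\Delta_t$, for $t\le m$, be martingale differences for one filtration on a finite space $\Omega$, with $\mathbb E\langle Y_t,\Delta_t\rangle=1$. Put $\xi=\sum_t\Delta_t$, and fix $r_t>0$ and $\sigma>0$. For a random vector $x$ on any finite extension of $\Omega$, define
$$\Theta(x)=\sum_t\frac{(y_t(x)-y_{t-1}(x))^2}{r_t}+\sigma\,\mathbb E\Big|x-\sum_ty_t(x)\Delta_t\Big|^2.$$

**Lemma 11.** *Suppose that $\mu\mathbb E\|x\|^2\le\Theta(x)\le L\mathbb E\|x\|^2$ for all such $x$, where $\mu\ge0$. For every $\delta>0$ and all large $N$, there is a random quadratic $f$ on $(\mathbb R^n)^N$ such that, for every $(m-1)$-step method, the following hold with probability at least $1-\delta$:*

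- *The Hessian of $f$ is positive definite. As a quadratic form it lies between $(1-\delta)\mu\|\cdot\|^2$ and $(1+\delta)L\|\cdot\|^2$.*
- *$\|x^\star\|^2\le\mathbb E\|\xi\|^2+\delta$ and $f(0)-f^\star\le(1+\delta)/(2r_1)$.*
- *$f(x_m)-f^\star\ge(1-\delta)/(2\sum_tr_t)$.*

*Proof.* Constants below may depend on the given data, but not on $N$. In particular, $\|\cdot\|$ and $|\cdot|$ are equivalent uniformly in $N$. It suffices to treat an arbitrary sequence of methods indexed by $N$.

**The instance.** Draw independent labels $\omega_1,\dots,\omega_N$ from $\Omega$. For a random vector $V$, put $\hat V=N^{-1/2}(V(\omega_j))_{j\le N}$. Write $\hat y_t(x)=\langle\hat Y_t,x\rangle$ and $\Pi x=x-\sum_t\hat y_t(x)\hat\Delta_t$. Define
$$f_0(x)=\frac{(\hat y_1-1)^2}{2r_1}+\sum_{t\ge2}\frac{(\hat y_t-\hat y_{t-1})^2}{2r_t}+\frac\sigma2|\Pi x|^2.$$
The hatted vectors are bounded, and $x=\Pi x+\sum_t\hat y_t\hat\Delta_t$. So the Hessian $H_0$ satisfies $C^{-1}I\preceq H_0\preceq CI$.

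View $x$ as a random vector: given $\omega$, choose a uniformly random block $j$ with label $\omega$ and return $\sqrt N x_j$. Then $x^\top H_0x$ and $\|x\|^2$ equal $\Theta(x)$ and $\mathbb E\|x\|^2$, except that the probabilities on $\Omega$ are replaced by empirical frequencies. By the law of large numbers, this changes them by $o(1)|x|^2$ in probability, uniformly in $x$. Since $\mathbb E\langle Y_t,\xi\rangle=1$, both $f_0(\hat\xi)$ and $\nabla f_0(\hat\xi)$ also tend to zero in probability.

Let $D=nN$. Let $Z$ be an independent GOE matrix of size $D$, with off-diagonal variance $1/D$. Its operator norm is at most $3$ with probability tending to one. Put
$$f(x)=f_0(x)+\tfrac\eta2x^\top Zx,$$
with $\eta>0$ small and fixed. Then $|x^\star-\hat\xi|$ and $|f^\star|$ are $O(\eta)+o(1)$. This proves the first two claims.

**What a query reveals.** Orthonormalize the queries into $v_1,v_2,\dots$, using a fixed rule if a query is linearly dependent on earlier ones. Let $\Pi_t$ be the orthogonal projection onto $E_t=\{v_1,\dots,v_{t-1}\}^\perp$. After the first query, give the method $\hat Y_1$. After query $t$, give it
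$$o_t=\Pi_t(H_0+\eta Z)v_t.$$
The Hessian is symmetric, so these data determine all the oracle answers.

Condition on the labels and the past. By rotational invariance, the compression of $Z$ to $E_t$ is still a GOE matrix. Hence $o_t$ is Gaussian on $E_t$, with mean $\Pi_tH_0v_t$ and covariance $\eta^2(\Pi_t+v_tv_t^\top)/D$.

Let $\mathcal G_t$ record the $\mathcal F_t$-cell of every label. Suppose $w$ is determined by $\mathcal G_{t-1}$ and by randomness independent of the labels. For $s\ge t$, the products $\langle\hat Y_s,w\rangle$ and $\langle\hat\Delta_s,w\rangle$ are sums of conditionally independent centered terms. Therefore
$$\text{their conditional second moments are at most }C|w|^2/N. \tag{9}$$

Now consider the formula
$$H_0v_t=\sum_s\frac{\hat y_s(v_t)-\hat y_{s-1}(v_t)}{r_s}(\hat Y_s-\hat Y_{s-1})+\sigma\Pi^\top(\Pi v_t).$$
Define $h_t$ by evaluating it from the inside out, replacing by zero each inner product with $\hat Y_s$ or $\hat\Delta_s$ for $s\ge t$. Then $h_t$ depends only on $v_t$ and $\mathcal G_t$.

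Let $\mathbb P$ be the true law of the labels, the method's seed and the observations. Let $\mathbb P'$ be the law in which $o_t$ has mean $\Pi_th_t$ instead, with the same covariance. Under $\mathbb P'$, induction shows that $x_t$ and $v_t$ are determined by $\mathcal G_{t-1}$ and independent randomness. By (9), the variables
$$\chi_t=D\,|H_0v_t-h_t|^2/\eta^2$$
are bounded in probability under $\mathbb P'$. Also by (9),
$$|\hat y_m(x_m)|\le N^{-1/4}|x_m| \tag{10}$$
holds with $\mathbb P'$-probability tending to one.

**Returning to the true law.** We show by induction on $t$ that, restricted to the first $t$ observations, $\mathbb P$ is contiguous to $\mathbb P'$. This means that events of vanishing $\mathbb P'$-probability have vanishing $\mathbb P$-probability. For $t=0$ the two laws agree.

The variable $\chi_t$ is determined before observation $t$. By the induction hypothesis, $\chi_1,\dots,\chi_t$ are therefore bounded in probability under $\mathbb P$. Under $\mathbb P$, the $s$-th increment of the log-likelihood ratio is conditionally Gaussian, with variance at most $\chi_s$ and mean equal to half its variance. So the likelihood ratio $\mathcal L_t$ is bounded in probability under $\mathbb P$. The inequality $\mathbb P(A)\le\mathbb P(\mathcal L_t>M)+M\,\mathbb P'(A)$ completes the induction.

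Thus (10) holds with $\mathbb P$-probability tending to one.

**The error.** By uniform strong convexity, there is a ball of constant radius outside which $f\ge f(0)=1/(2r_1)\ge1/(2\sum_tr_t)$. Inside this ball, Cauchy–Schwarz gives
$$f(x)\ge\frac{(1-\hat y_m(x))^2}{2\sum_tr_t}-O(\eta).$$
Together with (10) and $f^\star\le O(\eta)+o(1)$, this proves the last claim. ∎

### B.5 Proof of Theorem 3, Part 3

Section A.1 shows that $W$ does not depend on $N$. Part 1 then gives $\mathcal E_T^{\rm quad}(\mathcal A^{(N)})\le1/(2W)$.

For the converse, take a chain satisfying (5), with resistance close to $W$. By (3), $\Theta(x)\le(1+O(\sigma))\mathbb E\|x\|^2$. Apply Lemma 11 with $\mu=0$ and small $\sigma$ and $\delta$. Rescaling the values and the argument of $f$ by factors close to $1$ puts the instance in the class. With probability at least $1-\delta$, it has error at least a number that tends to $1/(2W)$ as these approximations are refined. ∎

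## C Linear Rates

**Upper bound in Theorem 4.** Strong convexity gives $\|x^\star\|^2\le2(f(0)-f^\star)/\mu$. So the method of Theorem 3, part 2, halves the error once $W_m\ge4036\kappa$. By (7), this holds for some $m=O(\tau(\kappa))$. Restart $\lceil\log_2(1/\varepsilon)\rceil$ times.

**Lower bound in Theorem 4.** By John's theorem, we may assume $\|x\|\le|x|\le\sqrt n\|x\|$. Let $C_0=800\cdot253$, and let $m$ be the largest length with $W_m\le\kappa/C_0$. Theorem 5(a) gives $m\ge\max\{n,2\}$ when $\kappa\ge16C_0n^2$. Inequality (7) gives $\tau(\kappa)=O(m)$.

By Lemma 8, there is a chain satisfying (5) with all $r_t=r$ and $V:=mr\le253W_m$. Inequality (3) with $x=\xi$ gives $r\ge1$.

Let $k=\lfloor\log_4(1/\varepsilon)\rfloor$. Run $k$ independent copies of this chain one after another, in the blocks $j=0,\dots,k-1$ of $\mathcal A^{(k)}$. In copy $j$, use $2^jY_t$ and $2^{-j}\Delta_t$. Give its first step the resistance $4^j(r+V)$ and its other steps $4^jr$. Set $\sigma=1/V$.

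We bound the resulting form $\Theta$. Let $x^j$ be block $j$ of $x$, and put $u_{j,t}=\mathbb E\langle Y_t,x^j\rangle$, using copy $j$. Set $u_{j,0}=u_{j-1,m}/2$ and $u_{0,0}=0$. The first sum in $\Theta$ is $S=\sum_jS_j$, where
$$S_j=\frac{(u_{j,1}-u_{j,0})^2}{r+V}+\sum_{t\ge2}\frac{(u_{j,t}-u_{j,t-1})^2}r.$$
The second term is $\mathbb E|x-Px|^2/V$, where block $j$ of $Px$ is $\sum_tu_{j,t}\Delta_t$.

*Smoothness.* By Cauchy–Schwarz and (3),
$$S_j\le\mathbb E\|x^j\|^2+u_{j,0}^2/V,\qquad u_{j,m}^2\le V\,\mathbb E\|x^j\|^2.$$
So $S\le\frac54\mathbb E\|x\|^2$. Orthogonality of the $\Delta_t$, inequality (4) and $\mathbb E|\xi|^2\le n$ give $\mathbb E|Px|^2\le4rn\,\mathbb E\|x\|^2$. Hence
$$\Theta(x)\le\Big(\frac54+\frac{2n+8rn}{mr}\Big)\mathbb E\|x\|^2\le12\,\mathbb E\|x\|^2.$$

*Strong convexity.* Put $b_j=|u_{j,0}|+\sum_t|u_{j,t}-u_{j,t-1}|$ and $b_{-1}=0$. Then $b_j\le b_{j-1}/2+\sqrt{2VS_j}$, so $\sum_jb_j^2\le8VS$. Summation by parts gives
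$$\sum_tu_{j,t}\Delta_t=u_{j,0}\,\xi+\sum_t(u_{j,t}-u_{j,t-1})\big(\xi-\mathbb E[\xi\mid\mathcal F_{t-1}]\big).$$
The mean squared atomic norm of this vector is at most $4b_j^2$. Therefore
$$\mathbb E\|x\|^2\le64VS+2\,\mathbb E|x-Px|^2\le64V\,\Theta(x).$$

For small $\delta$, Lemma 11 gives quadratics of condition number at most $800V\le\kappa$. After $km-1$ queries, with probability at least $1-\delta$, the relative error is at least
$$\frac{1-\delta}{1+\delta}\cdot\frac{r+V}{2V(4^k-1)/3}>4^{-k}\ge\varepsilon.$$
This proves the claim for large multiples of $k$ blocks. On any remaining blocks, add $|x|^2/(2V)$, which obeys the same two bounds. ∎

## D Specific Atom Sets

### D.1 Proof of Theorem 5

In the lower bounds, fix a chain and write $V=\sum_tr_t$.

**(a)** Apply (3) to $x=\mathbb E[\xi\mid\mathcal F_k]$, for $1\le k\le T$. Then $y_t(x)=1$ for $1\le t\le k$, and $y_t(x)=0$ afterwards. So $1/r_1+1/r_{k+1}\le1$. Writing $r_1=1+u$, we get
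$$V\ge1+u+T(1+1/u)\ge(1+\sqrt T)^2.$$

For the upper bound, choose $g,z$ with $\|g\|_*=\|z\|=\langle g,z\rangle=1$, and independent signs $\sigma_t$. Set $Y_t=\gamma_t\sigma_tg$ and $\xi=\sum_t\sigma_tz/\gamma_t$, where $\gamma_t^2=(2T+1)/2$ for $t\le T$ and $\gamma_m^2=2T+1$. Then $\mathbb E\|\xi\|^2=1$. The left side of (2) equals
$$(2T+1)\Big(\tfrac12\sum_{t\le T}(c_t-c_{t+1})^2+c_m^2\Big)\le(2T+1)\Big(c_1^2+2\sum_{t\ge2}c_t^2\Big).$$
This chain has resistance $(2T+1)^2$.

**(b)** Take $c_t=(-1)^t$ in (2). It gives $\mathbb E\|2\sum_{t\le T}(-1)^tY_t+(-1)^mY_m\|_*^2\le V$. Changing signs, $\mathbb E\|2\sum_{t\le T}Y_t+Y_m\|_*^2\le\beta^2V$. Pairing with $\xi$ yields $(2T+1)^2\le\beta^2V$.

**(c)** We use an optimistic regret inequality of the type in Rakhlin & Sridharan (2013), and include its proof. Fix a coordinate $i$ and put
$$z_t=Z_{t,i},\qquad s_t=\sum_{k\le t}Y_{k,i},\qquad q_t=\sum_{k\le t}z_k^2,\qquad\Phi(s,q)=\sqrt{s^2+q}.$$
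Let $u=s_{t-1}+Y_{t-1,i}$ and $v_{t,i}=u/\Phi(u,q_{t-1})$, with $0/0=0$. This number is predictable and lies in $[-1,1]$. By convexity in the first argument,
$$\Phi(u,q_{t-1})\le\Phi(s_{t-1},q_{t-1})+v_{t,i}Y_{t-1,i}.$$

The excess $\Phi(s_t,q_t)-\Phi(u,q_{t-1})-v_{t,i}z_t$ is at most $3|z_t|$. By concavity of the square root, it is also at most $z_t^2/\sqrt{q_{t-1}}$ when $q_{t-1}>0$. For $z_t\neq0$ it is therefore at most
$$\frac{5z_t^2}{2\sqrt{q_{t-1}}+|z_t|}\le5\big(\sqrt{q_t}-\sqrt{q_{t-1}}\big),$$
and for $z_t=0$ it vanishes. Summing over $t$ and $i$,
$$\Big\|\sum_tY_t\Big\|_1\le\sum_t\langle Y_t,v_t\rangle+5\sum_i\Big(\sum_tZ_{t,i}^2\Big)^{1/2}.$$

The first sum is a martingale, with $L_2$ norm at most $2\sqrt V$ by (4). The sum over $i$ equals $\sqrt{\pi/2}\,\mathbb E_\gamma\|\sum_t\gamma_tZ_t\|_1$ for independent standard Gaussians $\gamma_t$. By (2), its $L_2$ norm is at most $\sqrt{\pi V/2}$. Pairing $\sum_tY_t$ with $\xi$ gives $m\le9\sqrt V$.

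**(d)** Let $p=2+\ln n$, so that $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$. Since $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth, (4) gives
$$m^2\le\mathbb E\Big\|\sum_tY_t\Big\|_p^2\le(p-1)\sum_t\mathbb E\|Y_t\|_p^2\le4e^2(p-1)V.$$
Together with (a), this proves the lower bound.

For the upper bound, index $B^m$ coordinates by the words $w\in\{1,\dots,B\}^m$. Reveal a uniformly random word $\omega$ one letter at a time. Put $\xi=e_\omega$ and
$$Y_t(w)=\frac{B\,\mathbf 1[w_{\le t}=\omega_{\le t}]-\mathbf 1[w_{<t}=\omega_{<t}]}{B-1}.$$
These are martingale differences, and $\langle Y_t,\xi\rangle=1$. For each $w$, the sequence $Y_t(w)$ equals $1$ before the first disagreement, equals $-1/(B-1)$ there, and vanishes afterwards. Hence
$$\Big\|\sum_tc_tZ_t\Big\|_\infty\le|c_1|+\max_{k\ge2}|c_k|+\frac2{B-1}\max_k|c_k|.$$
Set $r_1=1+\sqrt T$ and $r_k=1+1/\sqrt T$ for $k\ge2$, so that $1/r_1+1/r_k=1$. The right side is then at most $\frac{B+1}{B-1}(\sum_tr_tc_t^2)^{1/2}$. Thus
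$$W_m\le\Big(\frac{B+1}{B-1}\Big)^2(1+\sqrt T)^2\qquad\text{if }n\ge B^m.$$
Letting $B\to\infty$ proves the limit. Taking $B=2$ gives $W_m\le18m$ for $m\le\ell:=\lfloor\log_2n\rfloor$.

For longer chains, start from a chain of length $\ell$ and resistance $V$. At time 1, draw $j$ uniformly from $\{1,\dots,k\}$. During the $j$-th of $k$ consecutive periods of length $\ell$, run the chain with $kY_t$ in place of $Y_t$. Use zero in the other periods. Write $c^j$ for the coefficients in period $j$, with $c^{k+1}=0$. The left side of (2) becomes
$$k\sum_j\mathbb E\Big\|\sum_tc^j_tZ_t-c_1^{j+1}Y_\ell\Big\|_*^2\le2k\sum_j\Big(\sum_tr_t(c_t^j)^2+V(c_1^{j+1})^2\Big).$$
So $W_{k\ell}\le4k^2W_\ell$. With $k=\lceil m/\ell\rceil$, this gives $W_m=O(m^2/\ell)$ for $n\ge4$. For $n<4$, part (a) suffices. ∎

### D.2 Proof of Corollary 6

The upper bounds follow from Theorems 3 and 5.

For the lower bounds, suppose a linear map $M$ satisfies
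$$\operatorname{conv}\mathcal B\subseteq M\operatorname{conv}\mathcal A\subseteq(1+\delta)\operatorname{conv}\mathcal B.$$
If $f$ is an admissible quadratic for $\mathcal B$, then $(1+\delta)^{-2}f\circ M$ is admissible for $\mathcal A$. One query to $f$ simulates one query to this function. So $\mathcal E_T^{\rm quad}(\mathcal A)\ge(1+\delta)^{-2}\mathcal E_T^{\rm quad}(\mathcal B)$.

Every symmetric convex body is approximated in this way by images of high-dimensional cross-polytopes. Take $\mathcal B$ to consist of many blocks of coordinate atoms, and apply Theorems 3 and 5(d).

By the dual form of Dvoretzky's theorem, any fixed Euclidean ball is approximated by an image of every symmetric body of large enough dimension. Take $\mathcal B=\{\pm1\}^{(N)}$, the Euclidean sphere, and apply Theorems 3 and 5(a). ∎

### D.3 Proof of Theorem 7

Put $a_t=2t-1$ for $t\le T$, and $a_m=T+\frac12$. For the analysis, define $P_m$ and $Q_m$ with the weight $a_m$ in place of $2m-1$. This does not affect $x_m$.

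Let $H$ be the Hessian, and set $w_0=0$ and $w_t=a_t(x_t-x^\star)-w_{t-1}$. Then $Q_t=Hw_t$. By line 4 and induction, $w_t=\sum_{s\le t}(v_s-x^\star)$ for $t\le T$, and
$$(2t-1)(x_t-x^\star)-2w_{t-1}=v_t-x^\star\qquad(t\le m).$$
Also,
$$w_t^\top Hw_t-w_{t-1}^\top Hw_{t-1}=a_t\langle g_t,a_t(x_t-x^\star)-2w_{t-1}\rangle.$$
Sum over $t$, using $2a_m=2m-1$ and $\langle g_m,x_m-x^\star\rangle=2(f(x_m)-f^\star)$. This gives
$$2a_m^2\big(f(x_m)-f^\star\big)=\sum_ta_t\langle g_t,v_t-x^\star\rangle-w_m^\top Hw_m. \tag{11}$$

Write $\beta=p-1$, $A=\|P_m\|_q$ and $B=\|Q_m\|_q$. Smoothness gives $w_m^\top Hw_m\ge B^2/L$. The function $\Psi$ is even in its second argument, so its concavity property and line 3 give
$$\sum_ta_t\langle g_t,v_t\rangle\le-\eta\sum_i\Psi(P_{m,i},Q_{m,i})\le-\eta A^q+\eta\beta^qB^q.$$
Hence the right side of (11) is at most
$$\big(RA-\eta A^q\big)+\big(\eta\beta^qB^q-B^2/L\big).$$

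By the choice of $\eta$, the first bracket is maximized at $A=\beta^2LR/2$. Since $q<2$, the second is maximized at its unique positive critical point, $B=\beta LR/2$. The two maxima add up to $\beta^2LR^2/4$. Dividing by $2a_m^2=(2T+1)^2/2$ proves the theorem. ∎
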